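# On the Smallest Consistent Neighbourhood for Markov Equivalence Classes of Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the large-sample limit, hill-climbing with the inclusion boundary neighbourhood has no spurious local maximum, but this neighbourhood can be exponentially large. We study how small a neighbourhood with the same guarantee can be when the $n$ variables follow a faithful network with at most $k$ parents per vertex. If every equivalence class may be visited, $\binom n2+O(k^22^kn)$ graphically chosen neighbours suffice, where the previous construction needed order $n^{k+1}$. Among subsets of the inclusion boundary, this size is optimal within a factor of two. If the search is confined to structures with at most $K$ parents per vertex, then every neighbourhood with the guarantee, whatever its operators, has size $(n/K)^{\Omega(n)}$. This holds for discrete networks, for $k\ge7$ and every $K$ from $k$ up to a constant fraction of $n$, and it is tight for fixed $k$. Finally, greedy search with the whole boundary, started from the empty graph, meets exponentially many neighbours on some Gaussian networks of degree three.

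## 1 INTRODUCTION

A local search for a Bayesian network structure needs a neighbourhood that is small enough to be scored at every step. It should also be *consistent*: given enough data, every state other than the generating one should have a better neighbour.

The inclusion boundary is consistent [Chickering, 2002]. [Auvray and Wehenkel, 2002] constructed it graphically and found that its size can be exponential in that of the largest complete undirected subgraph of the essential graph. They left open the effect of this size on learning, and the design of approximations. There are two natural ways to approximate. One may keep all the states and discard neighbours, or one may discard the dense states by bounding the number of parents, as implementations commonly do.

We show that the first way succeeds with about one neighbour per pair of vertices. The second cannot be both small and consistent, even with arbitrary new operators and with a bound far above the true number of parents. For a fixed true in-degree $k\ge 7$, a fixed bound raises the smallest consistent size from $O(n^2)$ to $n^{\Theta(n)}$.

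Section 2 gathers background and auxiliary theorems. Section 3 defines consistency and states the two main results, which are proved in sections 4 and 5. Section 6 draws the consequences for hill-climbing, and section 7 concludes.

The closest earlier work is the selective greedy equivalence search of [Chickering and Meek, 2015]. For fixed $k$ it retains polynomially many removals, $\Theta(n^{k+1})$ of them at the complete graph, and it leaves open how to avoid dense states. [Chickering, 2020] bounds the order of the scores, but not the density of the states. [Zhou and Chang, 2023] observe that a degree bound can create local maxima. They remove these with swap moves, under hypotheses that include the sparsity of the minimal I-maps for all orderings. Outside local search, [Mokhtarian *et al.*, 2021] learn the class with $O(n^2+k^22^kn)$ independence tests in total. Our results concern search spaces and do not improve on that count.

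## 2 PRELIMINARIES

This section fixes the notation and lists the known facts that we use. Theorem 2.2 is the basis of section 4, while lemma 2.3 is needed only in section 5.

### 2.1 GRAPHICAL NOTIONS

The vertex set is $V$, with $|V|=n$. An *edge* is a *line* $a-b$ or an *arrow* $a\to b$. The parents of $b$ in a graph $D$ form the set $pa_D(b)$. A *v-structure* is an induced subgraph $a\to h\leftarrow b$. A set is *complete* if its vertices are pairwise adjacent.

The *in-degree* of an acyclic directed graph (DAG) is the largest number of parents of a vertex. A *sink* is a vertex without children. An *ordering* of a DAG is a total ordering in which parents precede their children, and $pre(b)$ is the set of vertices preceding $b$. An arrow $a\to b$ is *covered* if $pa_D(b)=pa_D(a)\cup\{a\}$. The *moral graph* $D^m$ is the undirected graph joining the vertices that are adjacent in $D$ or have a common child.

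### 2.2 BAYESIAN NETWORKS

Let $I(D)$ be the set of independences given by d-separation in $D$. A DAG $D$ is an *I-map* of a distribution $P$ if $P$ factorizes according to $D$. It is an I-map of a DAG $G$ if $I(D)\subseteq I(G)$. A distribution is *faithful* to $G$ if its independences are exactly $I(G)$. For the first three facts below, see [Lauritzen, 1996].

**(F1)** Given an ordering, $D$ is an I-map of $P$ if, and only if, $b\perp pre(b)\setminus pa_D(b)\mid pa_D(b)$ for every $b$. In that case, a predecessor $a$ of $b$ such that $a\not\perp b\mid pre(b)\setminus\{a\}$ is a parent of $b$. In particular, an I-map of $G$ contains the skeleton of $G$.

**(F2)** $S$ d-separates $a$ and $b$ in $G$ if, and only if, it separates them in the moral graph of the subgraph induced by $S\cup\{a,b\}$ and its ancestors.

**(F3)** Call an arrow $a\to b$ of an I-map $D$ of $G$ *redundant* if its removal leaves an I-map of $G$. This is equivalent to $a\perp b\mid pa_D(b)\setminus\{a\}$ in $G$. By the intersection property, it is also equivalent to $a\perp b\mid pre(b)\setminus\{a\}$ in $G$.

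**(F4)** For discrete variables with at least two states, and for Gaussian variables, almost every choice of the parameters of $G$ gives a strictly positive distribution faithful to $G$ [Meek, 1995; Spirtes *et al.*, 2000].

### 2.3 EQUIVALENCE AND INCLUSION OF DAGS

Two DAGs are *equivalent* if they have the same independences. This holds exactly when they have the same skeleton and v-structures, and exactly when reversals of covered arrows lead from one to the other (see [Chickering, 1995]). Equivalent DAGs therefore have the same in-degree.

We write $D^*$ for the essential graph of $D$, and $[E]$ for the class represented by an essential graph $E$. The chain components of $E$ are chordal, and the vertices of a component have the same parents in $E$ [Andersson *et al.*, 1997]. Let $\mathcal E$ be the set of essential graphs on $V$, and $\mathcal E_K$ the subset whose DAGs have in-degree at most $K$.

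**Lemma 2.1** *Let $D$ be an I-map of $G$. Some $H\in[D^*]$ satisfies one of the following conditions:*

*(i) $H$ has a redundant arrow whose endpoints have no common child in $H$;*

*(ii) some sink $v$ of $G$ is a sink of $H$, and $pa_H(v)=pa_G(v)$.*

**Proof.** Choose $H\in[D^*]$ and an ordering of $H$ so that the last sink $v$ of $G$ comes as late as possible. Call a vertex *late* if it is $v$ or follows $v$. Say that $a\in pre(b)$ is *linked* to $b$ if $G^m$ has a path from $a$ to $b$ whose interior vertices all follow $b$.

If $b$ is late, then $pre(b)\cup\{b\}$ contains every sink of $G$, so its ancestral closure is $V$. By (F2), $a\not\perp b\mid pre(b)\setminus\{a\}$ then holds exactly when $a$ is linked to $b$.

Suppose that a redundant arrow $a\to b$ enters a late vertex, and choose it with $b$ last. If $h$ were a common child of $a$ and $b$, neither $a\to h$ nor $b\to h$ would be redundant. Both $a$ and $b$ would be linked to $h$. Joining the two paths would link $a$ to $b$, contrary to (F3). Hence (i) holds.

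Suppose now that there is no such arrow. The parents of a late vertex are then exactly the vertices linked to it. If $v$ is the last vertex, its parents are its neighbours in $G^m$, and (ii) holds.

Otherwise, let $w$ be the vertex just after $v$. We have $v\to w\in H$, since exchanging $v$ and $w$ would otherwise give an ordering with $v$ later. Let $\pi$ be a path linking $v$ to $w$, and let $a\in pre(v)$.

- If $a$ is linked to $w$, continuing along $\pi$ links $a$ to $v$.
- Let a path $\pi'$ link $a$ to $v$. If $\pi'$ meets $w$, its initial part links $a$ to $w$. If not, join $\pi'$ and $\pi$ at $v$. The neighbours of the sink $v$ form a complete set in $G^m$, so $v$ can be skipped. This links $a$ to $w$.

Thus $v\to w$ is covered. Reversing it and exchanging $v$ and $w$ in the ordering contradicts the choice of $H$. ∎

**Theorem 2.2** *Let $D$ be an I-map of $G$ that is not equivalent to $G$. Some $H\in[D^*]$ has a redundant arrow $a\to b$ such that $pa_H(h)=pa_G(h)$ for every common child $h$ of $a$ and $b$ in $H$.*

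**Proof.** We use induction on $n$, the case $n=1$ being vacuous. Take $H$ from lemma 2.1. In case (i) we are done. In case (ii), delete $v$ from $G$ and from $H$. Deleting a sink changes no d-separation among the other vertices, so $H-v$ is an I-map of $G-v$. These two DAGs are not equivalent, because $H$ and $G$ would then have the same skeleton and v-structures.

Apply the induction hypothesis to them, and put $v$ back as a sink with parents $pa_G(v)$. The resulting DAG is equivalent to $H$, and the arrow remains redundant. The only possible new common child is $v$, which has the required parents. ∎

Without the condition on common children, this is Meek's conjecture, proved in [Chickering, 2002]. The removal of common sinks comes from that proof, and the idea of controlling the common descendants comes from [Chickering and Meek, 2015]. Linked pairs are the edges of the elimination graph of [Rose *et al.*, 1976].

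### 2.4 SCORING METRICS

We use the BIC score of $\nu$ independent observations from a strictly positive discrete, or nonsingular Gaussian, distribution $P$. Equivalent DAGs have the same score. Two standard properties are needed (see [Chickering, 2002]).

**(S1)** As $\nu\to\infty$, $score(D)/\nu$ converges almost surely to
$$\Lambda_P(D)=-\sum_{x\in V}\mathrm{Ent}_P(x\mid pa_D(x)),$$
where $\mathrm{Ent}$ denotes entropy.

**(S2)** With probability tending to one, adding an arrow $a\to b$ to a DAG $D$ raises the score if $a\not\perp b\mid pa_D(b)$, and lowers it otherwise.

For every discrete $P$, positive or not, $\Lambda_P(D)\le-\mathrm{Ent}_P(V)$, with equality exactly for the I-maps of $P$. Moreover, $\Lambda_P(D)$ is continuous in $P$.

### 2.5 LINEAR CIRCUITS

A *linear circuit* over a field $\mathbb F$ has $r$ inputs and a sequence of *gates*. Each gate is a linear combination of at most two inputs or earlier gates, and so computes a linear form on $\mathbb F^r$. The next lemma is due to [Valiant, 1977]. We recall the argument.

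**Lemma 2.3** *There is a constant $c_1\ge1$ with the following property. For all $L\ge r$, some linear circuit over a finite field has $r$ inputs, at most $c_1L$ gates, and $L$ gates called outputs, any $r$ of which compute linearly independent forms.*

**Proof.** There are DAGs with $L$ sources, $L$ sinks and at most $c_1L$ arrows in which any $j$ sources are joined to any $j$ sinks by $j$ disjoint paths. These are the superconcentrators of [Valiant, 1976]. Put an indeterminate weight on each arrow, and let each vertex compute the weighted sum of its parents. Keep $r$ sources as inputs and set the others to zero.

The determinant of any $r$ outputs is a non-zero polynomial in the weights. Indeed, it equals $\pm1$ when the weights are one along suitable disjoint paths and zero elsewhere. Over a large enough finite field, some choice of weights makes all these determinants non-zero. Finally, a sum of $d$ terms takes at most $d$ gates. ∎

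## 3 DEFINITION OF CONSISTENT NEIGHBOURHOODS

A *neighbourhood* on $\mathcal E_K$ is any map $M$ that assigns a set $M(E)\subseteq\mathcal E_K\setminus\{E\}$ to each $E\in\mathcal E_K$. Its *size* is $\max_E|M(E)|$. It depends on the graph and not on the data. It need not be local, symmetric or easy to compute.

For $k\le K$, we call $M$ *$k$-consistent* if the following holds for every DAG $G$ of in-degree at most $k$ and every strictly positive discrete distribution faithful to $G$:

> For each $E\in\mathcal E_K\setminus\{G^*\}$, the probability that some element of $M(E)$ scores higher than $E$ tends to one as $\nu\to\infty$.

The *inclusion boundary* $N(E)$ consists of the classes obtained by adding or removing one arrow in a DAG of $[E]$. We call them *additions* and *removals*. It is a neighbourhood on $\mathcal E=\mathcal E_{n-1}$. Define
$$t(d)=\sum_{j=0}^d\binom dj\binom{j+1}2=d(d+3)2^{d-3},\qquad R(n,k)=\sum_{i=0}^{n-1}t(\min(i,k)),$$
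so that $R(n,k)=O(k^22^kn)$.

**Theorem 3.1** *Let $1\le k<n$. There is a $k$-consistent neighbourhood $N_k$ on $\mathcal E$, contained in the inclusion boundary, of size at most $\binom n2+R(n,k)$. Every $k$-consistent neighbourhood on $\mathcal E$ contained in the inclusion boundary has size at least $\max\{\binom n2,R(n,k)\}$.*

**Theorem 3.2** *There is an absolute constant $c_0$ such that, whenever $7\le k\le K\le n/c_0$, every $k$-consistent neighbourhood on $\mathcal E_K$ has size at least*
$$(n/K)^{n/40}.$$
*For fixed $k$ and $K$ in this range, there is one of size $(n/K)^{O(n)}$.*

Since $|\mathcal E_K|\le n^{Kn}$, a consistent neighbourhood under a fixed bound $K$ must be as large as a fixed power of the whole search space.

## 4 CONSTRUCTION OF A SMALL CONSISTENT NEIGHBOURHOOD

### 4.1 SELECTION OF THE NEIGHBOURS

Consider an edge $a\to b$ or $a-b$ of $E$, and let
$$W_{ab}=\{h\mid h-b\in E\text{ and }h\text{ is adjacent to }a\}.$$
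By sections 4.1 and 4.2 of [Auvray and Wehenkel, 2002], the removals of this edge correspond one-to-one to the complete subsets $C$ of $W_{ab}$, the empty set included. The removal $E(a,b,C)$ is obtained by deleting $a\to b$ from any $D\in[E]$ such that
$$pa_D(b)=pa_E(b)\cup C\cup\{a\}.$$
For a line, the roles of $a$ and $b$ are symmetric.

Fix a largest complete subset $C_{ab}$ of $W_{ab}$. The *width* of the edge is $|pa_E(b)\cup C_{ab}\cup\{a\}|$. Fix also a DAG $D_E\in[E]$ and an ordering of it. For $k\ge0$, the set $N_k(E)$ contains:

- for each non-adjacent pair with $a$ before $b$, the class of $D_E$ with $a\to b$ added;
- for each edge of width at most $k$, all its removals;
- for each other edge, the single removal $E(a,b,C_{ab})$.

Thus $N_0(E)\subseteq N_1(E)\subseteq\cdots$, and $N_0(E)$ has one element per pair of vertices. The set $W_{ab}$ induces a chordal graph, so a perfect ordering yields $C_{ab}$ and lists the complete subsets. Hence $N_k(E)$ is generated in polynomial time per element.

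### 4.2 CONSISTENCY

**Lemma 4.1** *Let the distribution be faithful to a DAG $G$ of in-degree at most $k$, and let $E\ne G^*$. The following holds with probability tending to one. If $D_E$ is not an I-map of $G$, an addition in $N_0(E)$ raises the score. Otherwise, a removal in $N_k(E)$ does.*

**Proof.** If $D_E$ is not an I-map, then by (F1) some $b$ is d-connected, given $pa_{D_E}(b)$, to a predecessor $a$ that is not its parent. By (S2), adding $a\to b$ raises the score.

Otherwise, take $H\in[E]$ and $a\to b$ from theorem 2.2. Deleting this arrow gives a removal $E(a,b,C)$, where $C=pa_H(b)\cap W_{ab}$. It raises the score by (S2). If $C=C_{ab}$, it belongs to $N_k(E)$.

If $C\neq C_{ab}$, then $C_{ab}\not\subseteq C$, so $C_{ab}$ contains a child of $b$ in $H$. Let $h$ be the last vertex of the complete set $C_{ab}\cup\{a,b\}$ in an ordering of $H$. Then $h\in C_{ab}$, and $h$ is a common child of $a$ and $b$. Since $pa_E(h)=pa_E(b)$,
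$$pa_H(h)\supseteq pa_E(b)\cup(C_{ab}\setminus\{h\})\cup\{a,b\}.$$
The size of the right-hand side is the width of the edge. The left-hand side equals $pa_G(h)$, so the width is at most $k$. Again $E(a,b,C)\in N_k(E)$. ∎

### 4.3 SIZE

**Lemma 4.2** *The edges of $E$ of width at most $k$ have at most $R(n,k)$ removals in total.*

**Proof.** The removal $E(a,b,C)$ is determined by the set $T=pa_E(b)\cup C\cup\{a,b\}$ and the pair $\{a,b\}\subseteq T$. Let $v$ be the last vertex of $T$ in the ordering of $D_E$. It lies in the chain component $\tau$ of $b$, and the other vertices of $T$ are parents of $v$ in $D_E$.

As $D_E$ has no v-structure inside $\tau$, we have $pa_{D_E}(v)\cup\{v\}=pa_E(b)\cup Q$, where $Q\subseteq\tau$ is complete and contains $T\cap\tau$. Then $Q\setminus\{a,b\}$ is a complete subset of $W_{ab}$. Consequently $d=|pa_{D_E}(v)|$ is at most the width of the edge.

If $v$ has $i$ predecessors, it follows that $d\le\min(i,k)$. Given $v$, there are at most $t(d)$ choices of $T$ and of the pair. Summing over $v$ gives the bound. ∎

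**Proof of theorem 3.1.** Lemmas 4.1 and 4.2 give the first statement. Let $M$ be $k$-consistent and contained in the inclusion boundary.

If $E$ is empty and $G$ has a single edge, then by (S2) $G^*$ is the only improving element of $N(E)$. Hence $|M(E)|\ge\binom n2$.

Now order the vertices, give each one its $k$ immediate predecessors as parents (all of them if it has fewer), and let $E$ be the class of this DAG. There is no v-structure, so $E$ is undirected. Its removals correspond to the choices of a complete set and a pair in it. There are exactly $R(n,k)$ of them, all in $\mathcal E_k$.

Let $G^*$ be one of these removals, and take a distribution faithful to $G$. The DAGs of $[E]$ are I-maps, so no addition improves on $E$. Any other removal has as many edges as $G$. It is not an I-map, since theorem 2.2 would then give an I-map with fewer edges than $G$. So it does not improve on $E$ either, and $G^*\in M(E)$. ∎

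Treating each removal as a possible truth is also the idea of the testing lower bound in [Zhang *et al.*, 2024].

## 5 NEIGHBOURHOODS UNDER A BOUND ON THE NUMBER OF PARENTS

We build one DAG $H_0$ of in-degree $K$ and a family of distributions $P_s$, indexed by a random vector $s$. Each $P_s$ has $H_0$ as an I-map, and also has an I-map of in-degree at most seven. Any fixed class of $\mathcal E_K$ other than $H_0^*$ is an I-map of $P_s$ only with very small probability. A small neighbourhood of $H_0^*$ therefore contains no I-map for some $s$.

Throughout, $c_0=\max(120,16c_1^2)$ and $7\le K\le n/c_0$.

### 5.1 THE DISTRIBUTIONS

Let $r=K-2$ and $m=n-K-1$. Split $V$ into
$$Z=\{z_1,\dots,z_r\},\qquad B=\{h_0,h_1,h_2,y_1,\dots,y_m\}.$$
The $h_j$ are the *hubs*. Write $h(i)=h_{i\bmod3}$, $y_0=h_0$ and $w=y_m$.

Let $D$ be the DAG on $B$ with arrows $h_0\to h_1$, $h_0\to h_2$, $h_1\to h_2$ and
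$$pa_D(y_i)=\{y_{i-1},h(i)\},\qquad 1\le i\le m.$$
It has $2|B|-3$ arrows, the maximum for in-degree two. Define $H_0$ by
$$pa_{H_0}(z_j)=\{z_1,\dots,z_{j-1}\},\qquad pa_{H_0}(x)=Z\cup pa_D(x)\quad(x\in B).$$
Its in-degree is $K$.

Let $\ell=\lfloor m/2\rfloor$ and $L=\lfloor\ell/c_1\rfloor$. The choice of $c_0$ gives $L\ge n/(4c_1)$, and so
$$L/r\ge(n/K)^{1/2}.\tag{1}$$
Take the circuit of lemma 2.3. Identify its inputs with $Z$ and its gates, in order, with $y_1,\dots,y_\ell$, adding zero gates if necessary. The vertices of $Z\cup\{y_1,\dots,y_\ell\}$ are the *carriers*, and each has a linear form on $\mathbb F^r$. The vertices $y_{\ell+1},\dots,y_{m-1}$ are the *probes*. The vector $s$ assigns an output $s_y$ of the circuit to each probe $y$.

Under $P_s$, every variable has three coordinates, drawn from three independent distributions on $V$.

- **$\alpha$** is a binary distribution on $B$ faithful to $D$. It is constant on $Z$.
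- **$\beta$** draws $J$ uniformly from $\{0,\dots,r\}$, and sets $w=J$ and $z_j=\mathbf 1[J=j]$. Each vertex of $B\setminus\{w\}$ receives the bit $\mathbf 1[J=0]$, flipped independently with probability $1/3$.
- **$\gamma_s$** draws the input $\zeta\in\mathbb F^r$ uniformly and gives each carrier the value of its form. Independently, each probe $y$ copies $s_y$ with probability $1/2$, and is uniform on $\mathbb F$ otherwise. The hubs and $w$ are constant.

Conditional mutual information adds over independent coordinates. By (F1), a DAG is therefore an I-map of $P_s$ if, and only if, it is an I-map of $\alpha$, $\beta$ and $\gamma_s$.

**Lemma 5.1** *$H_0$ is an I-map of $P_s$. So is some DAG $G_s$ of in-degree at most seven that is not equivalent to $H_0$.*

**Proof.** $H_0$ contains $D$. Under $\beta$ and $\gamma_s$, the values on $Z$ determine $J$ and $\zeta$, so the vertices of $B$ are independent given $Z$. This proves the first claim.

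For $G_s$, use the ordering $w,h_0,h_1,h_2,z_1,\dots,z_r,y_1,\dots,y_{m-1}$. Each hub has all its predecessors as parents, and each $z_j$ has the parent $w$. For $i<m$, the parents of $y_i$ are $w$, the hubs, $y_{i-1}$, and the at most two carriers from which $\gamma_s$ generates $y_i$.

By construction, $\beta$ and $\gamma_s$ factorize according to $G_s$. So does $\alpha$, because the hubs and $y_{i-1}$ separate $y_i$ from $y_1,\dots,y_{i-2}$ in $D^m$. Finally, $z_1$ and $z_2$ are adjacent in $H_0$ but not in $G_s$. ∎

### 5.2 THE OTHER I-MAPS

In this subsection, $H$ is a DAG of in-degree at most $K$ that is an I-map of $\alpha$ and $\beta$ and is not equivalent to $H_0$. We fix an ordering of $H$.

**Lemma 5.2** *At most $K$ vertices of $B$ precede $w$, or some hub follows $w$.*

**Proof.** Let $S$ consist of $w$ and the vertices of $B$ preceding it.

Suppose first that some $z_j$ follows $w$, and let $x\in S\setminus\{w\}$. Under $\beta$, condition on $pre(w)\setminus\{x\}$, with its vertices in $Z$ equal to zero. Both $J=0$ and $J=j$ remain possible, and they give $x$ different distributions. By (F1), $x$ is a parent of $w$. Hence $|S\setminus\{w\}|\le K$.

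It remains to exclude the case where $Z$ and the three hubs all precede $w$. We show in four steps that $H$ would then be equivalent to $H_0$.

*Step 1: each $z_j$ is adjacent to every other vertex $x$ of $Z\cup S$.* Under $\beta$, condition on any subset of $(Z\cup S)\setminus\{w,x,z_j\}$, with its vertices in $Z$ equal to zero. The values $J=0$ and $J=j$ remain possible.

- If $x=w$, then $z_j$ is a non-constant function of $x$.
- If $x=z_i$, then each of $x$ and $z_j$ can equal one, but not both.
- If $x\in S\setminus\{w\}$, then $x=1$ has probability $1/3$ given $z_j=1$, and a larger probability given $z_j=0$.

In each case $x$ and $z_j$ are dependent, and (F1) applies.

*Step 2: no $x\in S$ has three parents in $S$.* Otherwise, by step 1, the last vertex of $Z\cup\{x\}$ would have at least $r+3=K+1$ parents.

*Step 3: $S=B$.* Suppose not. Since $y_0,y_m\in S$, there are indices $i$ and $j\ge i+2$ such that $y_i,y_j\in S$ and $y_{i+1},\dots,y_{j-1}\notin S$. Let
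$$T=\{y_i,y_j,h(i+1),\dots,h(j)\}\subseteq S.$$
Then $|T|\ge4$. This holds also for $i=0$, where $T$ contains the three hubs.

In $D$, each vertex of $T\setminus\{y_j\}$ has a directed path to $y_j$ with interior in $\{y_{i+1},\dots,y_{j-1}\}$. It is thus d-connected to $y_j$ given any other vertices of $S$. Two such paths first meet at a collider that is $y_j$ or an ancestor of $y_j$. Their starting vertices are thus d-connected given any set of other vertices of $S$ that includes $y_j$. By (F1) applied to $\alpha$, the last vertex of $T$ has all the others as parents. This contradicts step 2.

*Step 4.* The subgraph $H_B$ induced by $B$ is an I-map of $D$ with in-degree at most two. It has at most $2|B|-3$ arrows, so it has the skeleton of $D$. By theorem 2.2 it is equivalent to $D$. Having the maximal number of arrows, it makes its first three vertices pairwise adjacent.

By step 1, $H$ has the skeleton of $H_0$, and at most $K-(r-1)=3$ vertices of $B$ precede the last vertex of $Z$. So no v-structure of $H$ involves $Z$. Hence $H$ and $H_0$ both have exactly the v-structures of $D$, and they are equivalent. ∎

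**Lemma 5.3** *At least $n/20+K$ probes have fewer than $r$ carriers among their parents in $H$.*

**Proof.** Let $p=m-1-\ell\ge(n-K-3)/2$ be the number of probes. Let $A$ be the set of indices $i$ with $\ell+2\le i\le m-1$ such that $y_{i-1}$ or $h(i)$ follows $w$. By lemma 5.2,
$$|A|\ge\min\{p-1-K,\lfloor(p-1)/3\rfloor\}\ge p/3-K-1.$$
In $D$, the path $y_{i-1}\to y_i\leftarrow h(i)$ is open given any set containing $w$. By (F1), $y_{i-1}$ and $h(i)$ are adjacent in $H$ for each $i\in A$.

$H$ also contains the $p-1$ edges between consecutive probes, and the $p$ edges between a probe $y_i$ and $h(i)$. This makes $2p-1+|A|$ distinct edges, none of which touches a carrier. At most $3K$ of them point to a hub, and each probe touches at most four. If $f$ probes receive three or more of them, then
$$2p-1+|A|\le3K+2p+2f.$$
Since $7\le K\le n/120$, it follows that
$$f\ge p/6-2K-1\ge n/12-3K\ge n/20+K.$$
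Each of these probes has at most $K-3=r-1$ carriers among its parents. ∎

**Lemma 5.4** *Let the outputs $s_y$ be chosen independently and uniformly. Then $H$ is an I-map of $\gamma_s$ with probability at most $(K/n)^{n/40}$.*

**Proof.** Let $v$ be the first vertex in the ordering at which the forms of the carriers seen so far span all linear forms on $\mathbb F^r$. The carriers strictly before $v$ span a hyperplane $W_0$.

By lemma 5.3, at least $n/20$ probes are not parents of $v$ and have fewer than $r$ carriers as parents. To each such probe $y$ we attach a proper subspace $W_y$, independent of $s$, which must contain the form of $s_y$ if $H$ is an I-map of $\gamma_s$. Note that every assignment of values to the probes has positive probability given any $\zeta$.

*If $y$ follows $v$*, let $W_y$ be the span of the forms of its carrier parents. Suppose that $s_y\notin W_y$. There are then two inputs that agree on $W_y$ and differ on $s_y$. Together with common values for the earlier probes, they give two configurations of $pre(y)$ with positive probability that agree on $pa_H(y)$. Each configuration determines its input, so they give $y$ different conditional distributions. This violates (F1).

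*If $y$ precedes $v$*, let $W_y=W_0$. Given $pre(v)\setminus\{y\}$, the possible inputs form an affine line, on which the value of $v$ is a bijective function. If $s_y\notin W_0$, the value of $s_y$ is also a bijective function on this line. Then $y$ and $v$ are conditionally dependent. This violates (F1), since $y$ is not a parent of $v$.

A proper subspace contains the forms of fewer than $r$ outputs. By independence, the probability is at most $(r/L)^{n/20}$, and (1) concludes. ∎

### 5.3 SIZE OF A CONSISTENT NEIGHBOURHOOD

**Proof of theorem 3.2.** Let $M$ be a neighbourhood on $\mathcal E_K$ with $|M(H_0^*)|<(n/K)^{n/40}$. An element of $M(H_0^*)$ that is not an I-map of both $\alpha$ and $\beta$ is an I-map of no $P_s$. Lemma 5.4 applies to a DAG from each of the other elements. By the union bound, there is an $s$ for which no element of $M(H_0^*)$ is an I-map of $P_s$. Since $H_0$ is one, the inequalities
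$$\Lambda_P(E)<\Lambda_P(H_0),\qquad E\in M(H_0^*),\tag{2}$$
hold at $P=P_s$.

By continuity, they hold for all $P$ near $P_s$. By lemma 5.1 and (F4), some such $P$ is strictly positive and faithful to $G_s$. By (S1) and (2), with probability tending to one, $H_0^*$ then scores higher than all its neighbours. But $H_0^*\ne G_s^*$, and $G_s$ has in-degree at most $7\le k$. So $M$ is not $k$-consistent.

For the upper bound, let $q=\lfloor(K+1)/(k+1)\rfloor\ge K/(2k+2)$. Given $G$ of in-degree at most $k$, cut an ordering of $G$ into $\lceil n/q\rceil$ consecutive blocks of size at most $q$. Give each vertex as parents the earlier vertices of its block, together with all vertices outside the block that have a child in it in $G$. The result contains $G$ and has in-degree at most $q-1+kq\le K$.

Arrows between consecutive vertices of a block are covered. The class therefore depends only on the blocks and their outside parent sets. A block and its parent set are specified by $k+1$ sets of size at most $q$, and there are at most $(en/q)^q$ such sets. The family $\mathcal F$ of all classes obtained in this way thus satisfies
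$$|\mathcal F|\le(en/q)^{2(k+1)n}=(n/K)^{O(n)}.$$

Let $M(E)$ consist of $\mathcal F\setminus\{E\}$ and the removals in $N_k(E)$. If $E$ is not an I-map of $G$, an element of $\mathcal F$ improves on it by (S1). If $E\ne G^*$ is an I-map, lemma 4.1 applies. ∎

The field of lemma 2.3 may be large, but an exponential lower bound does not need this. By [Spielman, 1996], there is a $\delta>0$ and, for every $r$, a circuit over $\mathbb F_2$ with $O(r)$ gates in which each non-zero input makes at least a fraction $\delta$ of the outputs non-zero. A proper subspace of forms vanishes on some non-zero input, so it contains at most a fraction $1-\delta$ of the outputs. With this circuit and a larger $c_0$, the same proof gives the bound $(1-\delta)^{-n/20}=2^{\Omega(n)}$. The variable $w$ then has $2K-2$ states, and every other variable has at most eight.

## 6 APPLICATION TO LEARNING

Because the sets $N_j(E)$ are nested, hill-climbing can use them without knowing $k$. The algorithm below has the two phases of greedy equivalence search. Trying small cases first serves the same purpose in [Mokhtarian *et al.*, 2021].

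**Algorithm 6.1** Start from any $E\in\mathcal E$.

1. While an addition in $N_0(E)$ raises the score, move to one such addition.
2. For $j=0,1,2,\dots$, score the removals in $N_j(E)$ not yet scored. As soon as one raises the score, move to it and restart this step. Stop when all removals of $E$ have been scored without success.

**Theorem 6.1** *Let the distribution be strictly positive discrete or nonsingular Gaussian, and faithful to a DAG $G$ of in-degree $k$. With probability tending to one, algorithm 6.1 returns $G^*$ after scoring $O(n^4+k^22^kn^3)$ neighbours.*

**Proof.** By lemma 4.1, step 1 ends at an I-map. By (S2) and (F3), improving removals preserve this property. At an I-map other than $G^*$, lemma 4.1 provides a move with $j\le k$. At $G^*$, no removal improves the score and all edges have width at most $k$, so the algorithm stops with $j\le k$. Each step makes at most $\binom n2$ moves, and theorem 3.1 bounds the work at each state. ∎

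Scoring the whole boundary is clearly intractable at the complete graph. The next theorem shows that starting from the empty graph does not avoid the difficulty, even for very sparse networks.

**Theorem 6.2** *For every large $n=3m$, there is a Gaussian distribution, faithful to a DAG of in-degree two and maximum degree three, with the following property. For any $\nu\ge n^7$, with probability at least $1-2e^{-n/2}$, hill-climbing that starts from the empty graph and always takes a best element of $N(E)$ reaches a state with at least $2^{m-2}$ additions. So does the forward phase of greedy equivalence search.*

**Proof.** Let $\varepsilon=m^{-3}$ and $\lambda=\log(1/\varepsilon)$. With independent standard normal variables $\xi_i,\xi'_i,\eta_i$, set $u_1=\xi_1$, $u'_1=\xi'_1$ and
$$u_i=u_{i-1}+\varepsilon^2\xi_i,\qquad u'_i=u'_{i-1}+\varepsilon^2\xi'_i\quad(2\le i\le m),$$
$$x_i=u_i+u'_i+\varepsilon\eta_i\quad(1\le i\le m).$$
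Call the three groups $U$, $U'$ and $X$. The *gain* of a move is its increment in score divided by $\nu$. Define
$$g(a,b\mid C)=\tfrac12\log\frac{\mathrm{Var}(b\mid C)}{\mathrm{Var}(b\mid C,a)},$$
which is symmetric in $a$ and $b$.

*Approximation.* If two covariance matrices satisfy $(1-\theta)\Sigma\preceq\Sigma'\preceq(1+\theta)\Sigma$, their conditional variances agree within factors $1\pm\theta$. All values of $g$ then differ by $O(\theta)$.

By (F4), a perturbation of the parameters with $\theta\le m^{-3}$ makes the distribution faithful. With probability at least $1-2e^{-n/2}$, the singular values of a $\nu\times n$ standard normal matrix lie within $\sqrt\nu\pm2\sqrt n$ [Davidson and Szarek, 2001]. The sample covariance then has $\theta=O(m^{-3})$. The penalty $(\log\nu)/(2\nu)$ is also $O(m^{-3})$.

Hence adding $a\to b$, where $b$ has parents $C$, gains $g(a,b\mid C)+O(m^{-3})$, with $g$ computed in the unperturbed model. A removal gains at most $O(m^{-3})$. All the moves chosen below gain more, so removals can be ignored.

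*Values of $g$.* Let $u\in U$, $u'\in U'$ and $x,x'\in X$. The following hold up to $O(m^{-3})$, and also with $U$ and $U'$ exchanged.

- (a) $g(u_i,u_j)=2\lambda-\frac12\log|i-j|$.
- (b) $g(x,x')=\lambda$, $g(u,x)=\frac12\log2$ and $g(u,u')=0$.
- (c) $g(u',x\mid u)=\lambda$ and $g(u',u\mid x)=\lambda-\frac12\log2$.
- (d) If $C\subset X$ has size $j\ge1$, then $g(u,x\mid C)=0$ and $g(x',x\mid C)=-\frac12\log(1-(j+1)^{-2})$.
- (e) $g(a,x\mid u)=0$ for $a\in U$, and $g(a,x\mid u,u')=0$ for every $a$.
- (f) Let $b,c$ be consecutive in $U$. Then $g(a,b\mid c)=0$, unless $a\in U$ and $b$ lies between $a$ and $c$, in which case $g(a,b\mid c)\le\log2$.

Item (a) is a direct computation. For (b) to (d), replace all $u_i$ by $u_1$ and all $u'_i$ by $u'_1$. The vector $(X,u,u')$ is the modified vector plus an independent error of total variance $O(m^2\varepsilon^4)$. The inverse covariance of the modified vector has trace $2+3m/\varepsilon^2$. The replacement therefore has $\theta=O(m^3\varepsilon^2)=O(m^{-3})$. In the modified model, (b) and (c) are immediate, and (d) follows from
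$$\mathrm{Var}(x\mid C)=\varepsilon^2\Big(1+\frac1{j+\varepsilon^2/2}\Big),\qquad\mathrm{Var}(x\mid C,u)=\varepsilon^2\Big(1+\frac1{j+\varepsilon^2}\Big).$$

For (e), the variances of $x$ involved lie in $[1,1+\varepsilon^2+2m\varepsilon^4]$ in the first case, and in $[\varepsilon^2,\varepsilon^2+2m\varepsilon^4]$ in the second. The first part of (f) follows from (e), the Markov property of $U$, and the independence of $U$ and $U'$. The second part follows from $\mathrm{Var}(b\mid c)\le\varepsilon^4$ and $\mathrm{Var}(b\mid V\setminus\{b\})\ge\varepsilon^4/4$.

*The trajectory.* As long as the state is an undirected forest, its DAGs have in-degree at most one, and any two trees can be joined by any line.

1. By (a), the search first joins consecutive vertices of $U$ and of $U'$ until both are paths. These moves gain about $2\lambda$, and every other move gains less by at least a positive constant.
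2. It then builds an undirected spanning tree on $X$. These moves gain about $\lambda$, while all other gains are bounded.
3. It next adds a line between $X$ and one of the paths, say $u-x^*$, which gains about $\frac12\log2$. Other moves gain at most about $\frac12\log\frac43$, because the exceptional case of (f) now creates a directed cycle.
4. The only unbounded gains are now those of (c). The larger one adds an arrow $u'\to x^*$ and creates the v-structure $u\to x^*\leftarrow u'$.

From then on, we claim that every DAG of the current class has the following form. It consists of the two paths, each directed away from a root, the arrows $u\to x^*\leftarrow u'$, and a DAG on $X$ whose only source is $x^*$. No arrow at $x^*$ is covered in such a DAG, and reversing any other covered arrow preserves the form. It is thus enough to check the claim for one DAG of the class.

In such a DAG, the root of a path can only receive a new parent from the other path. By (b), (d), (e) and (f), every addition with an endpoint outside $X$ gains $O(m^{-3})$. If $X$ is not complete, some addition inside $X$ is available, and by (d) it gains at least $1/(2m^2)-O(m^{-3})$. The search therefore adds an arrow inside $X$. This preserves the form, so it continues until $X$ is complete.

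At that point, every ordering of $X\setminus\{x^*\}$ gives a DAG of the class. Fix $x\in X\setminus\{x^*\}$. For each $C\subseteq X\setminus\{x,x^*\}$, we can add $u\to x$ to a DAG in which $x$ has parents $C\cup\{x^*\}$. This creates exactly the v-structures $u\to x\leftarrow c$ for $c\in C$. These $2^{m-2}$ additions are distinct. ∎

## 7 CONCLUSION

The size of the inclusion boundary can make greedy search exponential on networks of degree three. A subset with $\binom n2+O(k^22^kn)$ elements keeps the large-sample guarantee, and no subset with that guarantee is less than half as large. A bound on the number of parents has the opposite effect: it leaves no consistent neighbourhood with fewer than $(n/K)^{\Omega(n)}$ elements.

Several questions remain. Theorem 3.2 concerns the worst starting state, neighbourhoods chosen without looking at the data, and discrete distributions close to unfaithful ones. We have not settled the Gaussian case, the in-degrees $2\le k\le6$, or the bounds $K$ between $n/c_0$ and $n-1$. Theorem 6.1 is asymptotic in the number of observations, and the dense states that it may visit can require many of them.
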